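# Conditioning of Multivariate Vandermonde Operators with Rough Radial Weights via $p$-Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast a radial weight may oscillate before a multivariate Vandermonde operator with separated nodes loses its conditioning. Let the radial profile be supported in $[0,R]$, and let the nodes have separation $\Delta\ge1/R$. For $d\ge3$ and $p>d/(d-1)$, the normalized Gram matrix deviates from a scalar matrix by at most $C_{d,p}(R\Delta)^{-2/p}$ times the $p$-variation of the profile. This rate is attained, whereas envelopes bandlimited to the separation cannot beat $(R\Delta)^{-1/p}$. In particular, for $d\ge3$, quadratic variation can replace total variation in the known radial bound, up to a dimensional constant. In the plane, the same rate holds up to logarithms exactly when $p\ge2$. For Hölder profiles of any order $\alpha>0$ and every $d\ge2$, the optimal exponent is $\min\{2\alpha,\alpha+(d-1)/2\}$. Finally, a planar annulus can be ill conditioned even when its area exceeds $\Delta^{-2}$ by a small power of $R\Delta$.

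**Keywords:** Vandermonde operators; radial weights; $p$-variation; large sieve; zone plates.

**MSC 2020:** 15A12, 42B10, 26A45, 94A12.

## 1. Introduction

The stability of recovering point sources from filtered Fourier samples is decided by the singular values of the operator $\Phi:\mathbb C^r\to\ell^2(\mathbb Z^d)$,
$$
[\Phi x]_k=w_k\sum_{j=1}^r x_j e^{2\pi i\langle k/T,\tau_j\rangle},\qquad |w_k|^2=\varphi(|k/T|).
\tag{1}
$$
Here $\tau_1,\dots,\tau_r$ are nodes on the torus $\mathbb R^d/T\mathbb Z^d$, and $\varphi\ge0$ is the radial profile of an isotropic filter.

In dimension one, the usual tool is Beurling–Selberg approximation [1]. Moitra [2] applied it to constant weights, and Ferreira Da Costa [3] to weights of bounded variation. In several variables, Kunis and Potts [4] used kernel decay for smooth weights, and Li [5] treated unweighted balls and cubes.

The closest work is that of Gabet, Ferreira Da Costa and Lee [6]. They write the profile as a signed superposition of balls and apply the Holt–Vaaler approximants [7] to each ball. For a profile supported in $[0,R]$ and nodes with separation $\Delta$, their normalized error is of order $(R\Delta)^{-1}$ times the total variation.

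That argument charges every jump separately. A filter with $M$ rings at radii comparable to $R$ is certified only when $M\lesssim R\Delta$, and profiles of infinite variation are excluded. The authors note that their bound need not be sharp for thin annuli. This suggests the question studied here: *is total variation the true price of oscillation, and if not, how rough may a radial profile be?*

Our main result is that, for $d\ge2$, the critical scale of oscillation is $1/(R\Delta^2)$ rather than $1/\Delta$. This is the width of the outer zones of a Fresnel zone plate. For $d\ge3$, a filter that fills a fixed fraction of the ball may have a small multiple of $(R\Delta)^2$ rings, placed arbitrarily. We deduce the optimal rates for $p$-variation with $p>d/(d-1)$ and for all Hölder classes. Logarithms are lost only in the plane and at one borderline Hölder order.

The proof uses envelopes whose bandwidth is much larger than $\Delta$, as in the classical smoothing method for lattice points [8]. The off-diagonal terms then survive, and we control them by counting nearly equal distances between nodes. Such counts go back to Mattila [9]. Iosevich and Rudnev [10] studied them for well-distributed sets, and Guth, Solomon and Wang [11] treated well-spaced planar sets with an arbitrarily small power loss. See [12, 13] for recent work on Falconer's conjecture, which we do not use.

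We need a count with arbitrary amplitudes and no power loss, so we include a direct proof. It averages over rotations as in [14]. The decomposition of a function of finite $p$-variation into step functions follows an idea used by Koch and Tataru [15]. The example for planar annuli adapts the number-field construction from the disproof of the unit distance conjecture [16, 17].

Section 2 presents the results. Section 3 proves the distance count, and Section 4 derives the spectral bounds. Section 5 lists what remains open. The appendices contain the examples.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\kappa_2$ for the condition number. The Fourier transform is $\widehat H(y)=\int H(\xi)e^{-2\pi i\langle\xi,y\rangle}d\xi$. Constants in $\lesssim$ and $\asymp$ depend only on $d$ and on the exponent $p$ or $\alpha$. We set
$$
\ell(t)=1\quad(d\ge3),\qquad \ell(t)=\log(e+t)\quad(d=2).
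$$

## 2. Main results

### 2.1. Profiles of finite $p$-variation

As in [6], the nodes are distinct, and the energy and separation are
$$
E=\int_{\mathbb R^d}\varphi(|\xi|)\,d\xi,\qquad
\Delta=\min\Big\{T,\ \min_{j\ne l}\min_{q\in\mathbb Z^d}|\tau_j-\tau_l+Tq|\Big\}.
$$
Unless stated otherwise, $\varphi$ vanishes on $(R,\infty)$ and $N:=R\Delta\ge1$. We measure the deviation by
$$
\mathcal E:=(TR)^{-d}\,\big\|\Phi^*\Phi-T^dE\,I_r\big\|.
$$
If $\varepsilon=R^d\mathcal E/E<1$, then $\kappa_2(\Phi)^2\le(1+\varepsilon)/(1-\varepsilon)$.

For $1\le p<\infty$, the $p$-variation is
$$
V_p(\varphi)=\sup_{0\le\rho_0<\dots<\rho_n}\Big(\sum_i|\varphi(\rho_{i+1})-\varphi(\rho_i)|^p\Big)^{1/p}.
$$
It uses pointwise values, so no convention at jumps is needed. In this notation, [6, Theorem 2.1] gives $\mathcal E\lesssim V_1(\varphi)/N$.

**Theorem 2.1 ($p$-variation bound).** *If $d\ge3$ and $p>d/(d-1)$, then*
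$$
\mathcal E\lesssim V_p(\varphi)\,N^{-2/p}.
\tag{2}
$$
*If $d=2$ and $p\ge2$, then (2) holds with an additional factor $\log^{5/2}(e+N)$.*

The proof is in Section 4.3. A dyadic decomposition removes the support condition. Put $I_0=[0,1/\Delta]$ and $I_j=(2^{j-1}/\Delta,2^j/\Delta]$ for $j\ge1$, and define
$$
W_{\Delta,p}=\Delta^{-d}\sum_{j\ge0}2^{j(d-2/p)}\,V_p(\varphi\mathbf 1_{I_j}).
$$

**Corollary 2.2 (Noncompact profiles).** *Let $d\ge3$ and $p>d/(d-1)$. If $\varphi\ge0$ has arbitrary support and $E$ and $W_{\Delta,p}$ are finite, then $\Phi$ is bounded and*
$$
\|T^{-d}\Phi^*\Phi-E\,I_r\|\lesssim W_{\Delta,p}.
$$

*Proof.* Apply (2) to $\varphi\mathbf 1_{I_j}$ with $R=2^j/\Delta$, and sum the quadratic forms by monotone convergence. ∎

**Remark 2.3.** The cost in [6] satisfies $W_\Delta\asymp\Delta^{-d}\int(1+\rho\Delta)^{d-1}d|D\varphi|(\rho)$. The profiles admitted there tend to zero, so $V_2(\varphi\mathbf 1_{I_j})$ is at most three times the mass of $|D\varphi|$ on $[\inf I_j,\infty)$. Summing over $j$ gives $W_{\Delta,2}\lesssim W_\Delta$. For $d\ge3$, the case $p=2$ therefore contains [6, Theorem 2.1] up to a dimensional constant.

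### 2.2. Ring filters and zone plates

Call $\varphi$ a *step profile with $M$ breaks* if it is locally constant outside a set of at most $M\ge1$ points of $[0,R]$.

**Theorem 2.4 (Step profiles).** *Let $d\ge2$. If $0\le\varphi\le1$ is a step profile with $M$ breaks, then*
$$
\mathcal E\lesssim\Big(\frac M{N^2}\Big)^{1-1/d}\ell(M)^{3/2}.
$$

The proof is in Section 4.2.

**Corollary 2.5 (Number of rings).** *Let $d\ge3$ and $\theta>0$. There is $c=c(d,\theta)>0$ such that $\kappa_2(\Phi)\le2$ whenever $\varphi$ is the indicator of a union of at most $cN^2$ intervals and $E\ge\theta R^d$.*

*Conversely, for every $N\ge1$, some such indicator with at most $N^2+2$ intervals and $E\asymp R^d$ gives a singular Gram matrix.*

*Proof.* The first assertion follows from Theorem 2.4. The second is the zone plate of Appendix A. ∎

One might expect a single annulus to be well conditioned once it spans many Fresnel zones. In the plane, this means that its area is much larger than $\Delta^{-2}$. That expectation fails by a power.

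**Theorem 2.6 (Thin planar annuli).** *Let $d=2$. There are $c>0$ and arbitrarily large radii $R$ with the following property. For every $h\in(0,1]$ there are a period $T$ and nodes with $\Delta\ge1$ such that, for $\varphi=\mathbf 1_{[R-h,R+h]}$,*
$$
\lambda_{\max}(\Phi^*\Phi)\ge T^2R^c,\qquad \lambda_{\min}(\Phi^*\Phi)\le13\,T^2Rh.
$$

For $h=R^{-1+c/2}$, the area is $4\pi R^{c/2}$, yet $\kappa_2(\Phi)^2\ge R^{c/2}/13$. The proof is in Appendix C.

### 2.3. Hölder profiles and sharpness

For $\alpha>0$, let $\mathcal C^\alpha$ be the Hölder–Zygmund space on $\mathbb R^d$, with norm
$$
\|F\|_\infty+\sup_{t\neq0}|t|^{-\alpha}\|D_t^nF\|_\infty .
$$
Here $D_t^n$ is the difference of order $n=\lfloor\alpha\rfloor+1$ and step $t$. For noninteger $\alpha$ this is the usual Hölder space. Write $\|\varphi\|_\alpha$ for the norm of $F(\xi)=\varphi(R|\xi|)$, and set
$$
\beta(s)=\min\Big\{2s,\ s+\frac{d-1}2\Big\}.
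$$

**Theorem 2.7 (Two Hölder regimes).** *Suppose that $d\ge3$ and $\alpha\ne(d-1)/2$, or that $d=2$ and $\alpha>1/2$. Then*
$$
\mathcal E\lesssim\|\varphi\|_\alpha\,N^{-\beta(\alpha)}.
$$
*For all other $d\ge2$ and $\alpha>0$, this holds with an additional factor $\log^{3/2}(e+N)$.*

The proof is in Section 4.4.

**Proposition 2.8 (Sharpness).** *Let $d\ge1$. Consider either the class $V_p(\varphi)\le1$, with $s=1/p$, or the class $\|\varphi\|_\alpha\le1$, with $s=\alpha$. For every sufficiently large $N$:*

1. *Some profile in the class with $E\asymp R^d$, and some nodes with $R\Delta=N$, satisfy $\mathcal E\gtrsim N^{-\beta(s)}$ and $\kappa_2(\Phi)-1\gtrsim N^{-\beta(s)}$.*
2. *Some profile in the class satisfies $\|\varphi(|\cdot|)-H\|_1\gtrsim R^dN^{-s}$ for every $H\in L^1$ whose Fourier transform is supported in $\{|y|\le\Delta\}$.*

The two parts are proved in Appendices A and B. Part 1 shows that the exponents in Theorems 2.1 and 2.7 are optimal. It also shows that (2) fails by a power when $d=1$, and when $d=2$ and $p<2$. Part 2 shows that no envelopes of bandwidth $\Delta$ can give an exponent larger than $s$.

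## 3. A radial mean-square principle

Throughout Sections 3 and 4, $d\ge2$.

### 3.1. The angular kernel

With $\sigma$ the uniform probability measure on the sphere, put
$$
h(z)=\int_{S^{d-1}}e^{-z(1-\omega_1)}d\sigma(\omega),\qquad z\ge0.
$$
Let $\vartheta=1/2$ if $d=2$, and $\vartheta=d/4+1/8$ if $d\ge3$.

**Lemma 3.1.** *The function $h$ is decreasing, and $h(z)\asymp(1+z)^{-(d-1)/2}$. There is $Z=Z(d)$ such that $-zh'(z)\ge\vartheta h(z)$ for $z\ge Z$.*

*Proof.* We have $h(z)=c_d\int_0^2e^{-zu}(u(2-u))^{(d-3)/2}du$, which is decreasing. Near $u=0$, the weight is a constant multiple of $u^{(d-3)/2}\big(1-\frac{d-3}4u+O(u^2)\big)$. Watson's lemma, applied to $h$ and $h'$, gives the stated order and
$$
-\frac{zh'(z)}{h(z)}=\frac{d-1}2\Big(1-\frac{d-3}{4z}+O(z^{-2})\Big).
$$
For $d\ge3$ the limit exceeds $\vartheta$. For $d=2$ the limit $1/2$ is approached from above. ∎

### 3.2. Nearly equal radii

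**Proposition 3.2.** *Let $\gamma$ be a positive tempered measure on $\mathbb R^d$ whose Fourier transform $\widehat\gamma$ is also a positive measure. Put $A=\int e^{-\pi|y|^2/2}d\gamma$. For $L\ge1$,*
$$
(\gamma\otimes\gamma)\Big\{|y|,|y'|\le L,\ \big||y|-|y'|\big|\le\frac1L\Big\}\lesssim A^2L^{2d-2}\ell(L).
$$

*Proof.* Averaging $\gamma$ over $O(d)$ preserves the hypotheses and both sides. We may thus assume that $\gamma$ and $\widehat\gamma$ are radial. Note that
$$
\int e^{-\pi|\xi|^2}d\widehat\gamma=\int e^{-\pi|y|^2}d\gamma\le A.
$$

*Step 1: Duality.* For $m\in\{\gamma,\widehat\gamma\}$ and $a,b>0$, define
$$
J_m(a,b)=\iint e^{-\frac\pi2a|y-y'|^2-\frac\pi2b|y+y'|^2}\,dm(y)\,dm(y').
$$
Both measures have polynomial growth, so we may differentiate under the integral. The reflection $y'\mapsto-y'$ shows that $J_m$ is symmetric. Taking the Fourier transform of the Gaussian in the orthonormal coordinates $(y\mp y')/\sqrt2$ gives
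$$
J_\gamma(a,b)=(ab)^{-d/2}J_{\widehat\gamma}(1/b,1/a).
\tag{3}
$$
Hence $j(\lambda):=J_\gamma(\lambda,1/\lambda)=J_{\widehat\gamma}(\lambda,1/\lambda)$. Using (3) to compute $\partial_2J_\gamma$, we find
$$
\lambda j'(\lambda)=\frac d2\,j(\lambda)+\lambda\,\partial_1J_\gamma(\lambda,1/\lambda)+\lambda\,\partial_1J_{\widehat\gamma}(\lambda,1/\lambda).
\tag{4}
$$

*Step 2: Monotonicity.* Write $s=|y|$, $s'=|y'|$ and $z=\pi(a-b)ss'$, with $a>b$. Averaging over the angle gives $J_m=\iint K\,dm\,dm$, where
$$
K=e^{-\frac\pi2a(s-s')^2-\frac\pi2b(s+s')^2}h(z).
$$
Since $h'\le0$, Lemma 3.1 yields
$$
a\,\partial_aK=\Big(-\frac\pi2a(s-s')^2+\frac a{a-b}\,\frac{zh'(z)}{h(z)}\Big)K
\le-\vartheta K+\vartheta K\mathbf 1_{z<Z}.
$$
Take $a=\lambda\ge2$ and $b=1/\lambda$. Where $z<Z$ we have $ss'\le Z$, so
$$
K\le e^{-\pi(s-s')^2}\le e^{2\pi Z}e^{-\pi s^2-\pi s'^2}.
$$
Both choices of $m$ are positive, so integration gives
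$$
\lambda\,\partial_1J_m(\lambda,1/\lambda)\le-\vartheta j(\lambda)+CA^2.
\tag{5}
$$

*Step 3: Integration.* By (4) and (5),
$$
\lambda j'(\lambda)\le(d/2-2\vartheta)\,j(\lambda)+CA^2\qquad(\lambda\ge2).
$$
The coefficient is $-1/4$ for $d\ge3$ and $0$ for $d=2$. Also $j(2)\le A^2$. Therefore $j(\lambda)\lesssim A^2\ell(\lambda)$.

Finally, take $\lambda=2L^2$. On the set in the statement, $K\ge e^{-2\pi}h(2\pi L^4)\gtrsim L^{2-2d}$, which proves the claim. ∎

## 4. Sampling and proof of the spectral bounds

### 4.1. An off-diagonal estimate

Dividing $T$ and the nodes by $\Delta$, and dilating the profile accordingly, changes neither $\Phi$ nor $\mathcal E$. We therefore assume $\Delta=1$ and $R=N$.

Fix a unit vector $x\in\mathbb C^r$ and define
$$
\nu_x=T^{-d}\sum_k\Big|\sum_jx_je^{2\pi i\langle k/T,\tau_j\rangle}\Big|^2\delta_{k/T},\qquad
\gamma_x=\sum_{j,l,q}x_j\overline{x_l}\,\delta_{\tau_j-\tau_l+Tq}.
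$$
Set $\mathcal L(f)=\int f\,d\nu_x-\int f\,d\xi$. For $f=\varphi(|\cdot|)$, the deviation is $\mathcal E=R^{-d}\sup_x|\mathcal L(f)|$.

For Schwartz functions $H$, Poisson summation gives $\int H\,d\nu_x=\int\widehat H(-y)\,d\gamma_x(y)$. On the open unit ball, $\gamma_x=\delta_0$.

Let $\gamma$ be the measure $\gamma_x$ with every $x_j$ replaced by $|x_j|$. Then $|\gamma_x|\le\gamma$, and both $\gamma$ and $\widehat\gamma$ are positive. The periodized nodes are $1$-separated, and $2|x_jx_l|\le|x_j|^2+|x_l|^2$, so
$$
\int e^{-\pi|y|^2/2}d\gamma\le\sum_j|x_j|^2\sum_{l,q}e^{-\pi|\tau_j-\tau_l+Tq|^2/2}\lesssim1.
$$
Thus Proposition 3.2 applies uniformly in $x$, $T$ and the nodes.

For $L\in\{1,2,4,\dots\}$, let $\Omega_L=\{L\le|y|<2L\}$ and
$$
a_L(H)=\|\widehat H\|_{L^2(\Omega_L)}+R^{-1}\|\nabla\widehat H\|_{L^2(\Omega_L)}.
$$

**Lemma 4.1.** *Every radial Schwartz function $H$ satisfies*
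$$
|\mathcal L(H)|\lesssim\sum_LL^{(d-1)/2}(R+L)^{1/2}\ell(L)^{1/2}a_L(H).
$$

*Proof.* We have $|\mathcal L(H)|\le\sum_L\int_{\Omega_L}|\widehat H|\,d\gamma$. Write $\widehat H(y)=g(|y|)$. Divide $[L,2L)$ into intervals $I$ of length $1/(2L)$, and put $m_I=\gamma\{|y|\in I\}$. Proposition 3.2 at scale $2L$ gives
$$
\sum_Im_I^2\lesssim L^{2d-2}\ell(L).
$$
On each interval,
$$
\sup_I|g|^2\le2L\int_I|g|^2+2\int_I|gg'|\le(2L+R)\int_I|g|^2+R^{-1}\int_I|g'|^2.
$$
In polar coordinates this yields $\sum_I\sup_I|g|^2\lesssim(R+L)L^{1-d}a_L(H)^2$. Now apply Cauchy–Schwarz to $\sum_Im_I\sup_I|g|$. ∎

We will also use the following consequence of Plancherel's theorem, for fixed $n\ge1$:
$$
\|\widehat P\|_{L^2(\Omega_L)}\lesssim\max_{i\le d}\|D^n_{e_i/(4L)}P\|_2.
\tag{6}
$$
It holds because $\sum_i|e^{2\pi iy_i/(4L)}-1|^{2n}\gtrsim1$ on $\Omega_L$.

### 4.2. Proof of Theorem 2.4

We prove the bound for all real step profiles with $|\varphi|\le1$ and $M$ breaks:
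$$
|\mathcal L(f)|\lesssim R^d(M/R^2)^{1-1/d}\ell(M)^{3/2}.
\tag{7}
$$

*Step 1: Envelopes.* First suppose $M\le R^2$, and set $L_0=(MR^{d-2})^{1/d}\in[1,R]$. Let $f^+(\xi)$ and $f^-(\xi)$ be the maximum and minimum of $f$ on the closed ball of radius $1/L_0$ about $\xi$. Fix a smooth radial probability density $\psi$ supported in the unit ball, and put
$$
H^\pm=f^\pm*\big(L_0^d\,\psi(L_0\,\cdot)\big).
$$
These functions are smooth, radial, bounded by $1$ in modulus, and supported in $\{|\xi|\le3R\}$. They satisfy $H^-\le f\le H^+$.

Let $S$ be the set where $|\xi|$ is within $2/L_0$ of a break. Its volume is $O(MR^{d-1}/L_0)$. Outside $S$, both envelopes equal $f$ and are locally constant. Since $\nu_x\ge0$,
$$
|\mathcal L(f)|\lesssim MR^{d-1}/L_0+\max_\pm|\mathcal L(H^\pm)|.
\tag{8}
$$

*Step 2: Fourier bounds.* For each fixed $n\ge1$ we have $|\nabla^nH^\pm|\lesssim L_0^n\mathbf 1_S$. Let $P$ be $H^\pm$ or $\xi_iH^\pm/R$. Then
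$$
\|P\|_\infty\lesssim1,\qquad\|\nabla P\|_1\lesssim MR^{d-1},\qquad\|\nabla^{d+1}P\|_2^2\lesssim L_0^{2d+1}MR^{d-1}.
$$
For $L\le L_0$, use (6) with $\|D_tP\|_2^2\le2|t|\,\|P\|_\infty\|\nabla P\|_1$. For $L>L_0$, use the bound on $\nabla^{d+1}P$. This gives
$$
a_L(H^\pm)\lesssim(MR^{d-1}/L)^{1/2}\min\{1,(L_0/L)^d\}.
$$

*Step 3: Summation.* Since $L_0\le R$, Lemma 4.1 yields
$$
\begin{aligned}
|\mathcal L(H^\pm)|&\lesssim(MR^d)^{1/2}\sum_LL^{d/2-1}(1+L/R)^{1/2}\ell(L)^{1/2}\min\{1,(L_0/L)^d\}\\
&\lesssim(MR^d)^{1/2}L_0^{d/2-1}\ell(L_0)^{3/2}.
\end{aligned}
$$
By the choice of $L_0$,
$$
(MR^d)^{1/2}L_0^{d/2-1}=MR^{d-1}/L_0=R^d(M/R^2)^{1-1/d}.
$$
When $d=2$ we have $L_0=\sqrt M$, so $\ell(L_0)\le\ell(M)$. With (8), this proves (7) for $M\le R^2$.

The case $M=1$ shows that $\nu_x\{|\xi|\le R\}\lesssim R^d$ for every $R\ge1$. Hence every bounded Borel function $g$ supported in $\{|\xi|\le2R\}$ satisfies
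$$
|\mathcal L(g)|\lesssim R^d\sup|g|.
\tag{9}
$$
This gives (7) for $M>R^2$ as well. ∎

### 4.3. Proof of Theorem 2.1

Normalize $V_p(\varphi)=1$, so that $|\varphi|\le1$. Let $v(\rho)$ be the $p$-th power of the $p$-variation on $[0,\rho]$. This function is nondecreasing, takes values in $[0,1]$, and satisfies
$$
|\varphi(\rho')-\varphi(\rho)|^p\le v(\rho')-v(\rho)\qquad(\rho<\rho').
$$

For $n\ge0$, the level sets of $\lfloor2^nv\rfloor$ partition $[0,R]$ into at most $2^n+1$ intervals, some possibly single points. On each interval, let $\varphi_n$ equal one of the values that $\varphi$ takes there. Set $\varphi_n=0$ beyond $R$, and $\varphi_{-1}=0$.

Then $\sup|\varphi-\varphi_n|\le2^{-n/p}$. The difference $\varphi_n-\varphi_{n-1}$ has at most $2^{n+2}$ breaks and modulus at most $3\cdot2^{-n/p}$.

Choose $m$ with $2^m\le R^2<2^{m+1}$. Applying (7) to the differences and (9) to $\varphi-\varphi_m$ gives
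$$
\mathcal E\lesssim\sum_{n=0}^m2^{-n/p}\Big(\frac{2^n}{R^2}\Big)^{1-1/d}\ell(2^n)^{3/2}+2^{-m/p}.
$$
If $d\ge3$ and $1/p<1-1/d$, the sum is geometric and is $O(R^{-2/p})$. If $d=2$ and $p\ge2$, each of its $m+1$ terms is $O(R^{-2/p}\log^{3/2}(e+R))$. ∎

### 4.4. Proof of Theorem 2.7

Normalize $\|\varphi\|_\alpha=1$ and write $f=F(\cdot/R)$. Choose a smooth radial $\psi$, supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\lfloor\alpha\rfloor+1$. Put $H=f*(R^d\psi(R\,\cdot))$.

This mollifies $F$ at scale $R^{-2}$. The standard approximation property of $\mathcal C^\alpha$ [18] gives $\sup|f-H|\lesssim R^{-2\alpha}$. By (9), $|\mathcal L(f-H)|\lesssim R^{d-2\alpha}$.

The functions $F$ and $\xi_iF$ are supported in the unit ball and are bounded in $\mathcal C^\alpha$. Applying (6) to them at scale $RL$ gives $a_L(f)\lesssim R^{d/2}(RL)^{-\alpha}$. Since $\widehat H=\widehat f\,\widehat\psi(\cdot/R)$, we get
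$$
a_L(H)\lesssim R^{d/2}(RL)^{-\alpha}(1+L/R)^{-d-1}.
$$
Lemma 4.1 now yields
$$
\mathcal E\lesssim R^{-2\alpha}+R^{-\alpha-(d-1)/2}\sum_LL^{(d-1)/2-\alpha}\ell(L)^{1/2}(1+L/R)^{-d}.
$$
The sum is:

- $O(1)$ if $\alpha>(d-1)/2$;
- $O(\ell(R)^{1/2}\log(e+R))$ if $\alpha=(d-1)/2$;
- $O(\ell(R)^{1/2}R^{(d-1)/2-\alpha})$ if $\alpha<(d-1)/2$.

Each case gives the stated bound. ∎

## 5. Discussion and perspectives

For rough weights in dimension at least two, radial symmetry doubles the exponent available to envelopes of bandwidth $\Delta$. Zone plates on a square grid show that nothing more can be gained.

Three limitations remain. First, our constants are not explicit, so the bound of [6] may be preferable for moderate $R\Delta$ and few jumps. Second, we have not optimized the logarithms or the exponent in Theorem 2.6. Third, we do not determine the optimal exponent for $1\le p<d/(d-1)$. For a ball and a single node, that range includes the classical lattice point problem.

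## Appendix A. Extremal profiles

Take $\Delta=1$ and $R=N$. Fix a nonzero smooth $\eta\ge0$ supported in $(1/2,1)$, and put $f_0(\xi)=\eta(|\xi|/R)$. Consider
$$
\varphi(\rho)=\eta(\rho/R)\big(1+\epsilon\cos\Theta(\rho)\big)
$$
in two cases:

- $\Theta(\rho)=2\pi\rho^2$ and $\epsilon=R^{-2s}$;
- $\Theta$ is a fixed affine function and $\epsilon=R^{-s}$.

After rescaling to the unit ball, the oscillating term has frequency $O(\omega)$ and amplitude $\omega^{-s}$, where $\omega=R^2$ or $R$. Its $n$-th differences are $O(\omega^{-s}\min\{1,(\omega|t|)^n\})$, so $\|\varphi\|_\alpha\lesssim1$ when $s=\alpha$. Its total variation is $O(\omega^{1-s})$. The inequality $V_p(g)^p\le(2\sup|g|)^{p-1}V_1(g)$ then gives $V_p(\varphi)\lesssim1$ when $s=1/p$.

A fixed multiple of $\varphi$ thus lies in the required class, and $E\asymp R^d$. Below, $O(R^{-\infty})$ denotes decay faster than every power.

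**The grid.** Let $d\ge2$, let $T$ be any even positive integer, and take the nodes $\mathbb Z^d/T\mathbb Z^d$. For $a\in\{0,\frac12\}^d$, the amplitudes $x_\tau=T^{-d/2}e^{-2\pi i\langle a,\tau\rangle}$ give
$$
\nu_x=\sum_{\xi\in a+\mathbb Z^d}\delta_\xi.
$$
On this coset, $\cos2\pi|\xi|^2$ equals $1$ for $a=0$ and $-1$ for $a=(\frac12,\frac12,0,\dots,0)$.

For the quadratic phase, Poisson summation shows that the two Rayleigh quotients of $T^{-d}\Phi^*\Phi$ are
$$
(1\pm R^{-2s})\Big(\int f_0+O(R^{-\infty})\Big).
$$
Hence $\mathcal E$ and $\kappa_2-1$ are both $\gtrsim R^{-2s}$.

On the same grid, take instead the indicator of $\{\rho\le R:\cos2\pi\rho^2>0\}$. It consists of at most $R^2+2$ intervals and has $E\asymp R^d$. The second amplitude vector lies in the kernel of $\Phi$. This completes Corollary 2.5.

**Two nodes.** Let $d\ge1$, and take the nodes $0$ and $e_1$, with $\Theta(\rho)=2\pi\rho-(d-1)\pi/4$. As $T\to\infty$, the eigenvalues of $T^{-d}\Phi^*\Phi$ tend to $E\pm|\widehat f(e_1)|$, where
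$$
\widehat f(e_1)=2\pi\int_0^\infty\varphi(\rho)J_{d/2-1}(2\pi\rho)\rho^{d/2}d\rho.
$$
The term $f_0$ contributes $O(R^{-\infty})$. For the oscillating term, use the Bessel asymptotic
$$
J_{d/2-1}(2\pi\rho)=\pi^{-1}\rho^{-1/2}\cos\Theta(\rho)+O(\rho^{-3/2}).
$$
It gives $\widehat f(e_1)\asymp R^{-s+(d+1)/2}$. For large $T$, both $\mathcal E$ and $\kappa_2-1$ are therefore $\gtrsim R^{-s-(d-1)/2}$. Together, the two examples prove Proposition 2.8(1). ∎

## Appendix B. The limit of bandlimited envelopes

Use the profile of Appendix A with $\Theta(\rho)=4\pi\rho$. Then $f=f_0+R^{-s}f_1$, where $f_1=f_0\cos4\pi|\xi|$.

Fix a Schwartz function $\psi$ with $\widehat\psi=1$ on the unit ball and $\widehat\psi=0$ for $|y|\ge3/2$. If $H\in L^1$ has Fourier support in the unit ball, then $H*\psi=H$. Thus
$$
\|f-f*\psi\|_1\lesssim\|f-H\|_1.
$$

The rapid decay of $\widehat{f_0}$ gives $\sup|f_0-f_0*\psi|=O(R^{-\infty})$. For $|y|\le3/2$, the phases $\pm2|\xi|-\langle\xi,y\rangle$ have gradient at least $1/2$. Integration by parts therefore gives $\sup|f_1*\psi|=O(R^{-\infty})$.

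Integrating over $\{|\xi|\le R\}$, we obtain
$$
\|f-f*\psi\|_1\ge R^{-s}\|f_1\|_1-O(R^{-\infty})\gtrsim R^{d-s}.
$$
This proves Proposition 2.8(2). ∎

## Appendix C. Proof of Theorem 2.6

We use two known facts.

**(F1)** There are a constant $A\ge1$ and CM fields $\mathbb K$ of arbitrarily large degree $2n$, with absolute discriminant $D\le A^n$, in which $5$ splits completely.

Indeed, take a real quadratic field in which $5$ splits and sufficiently many primes ramify. By the Golod–Shafarevich criterion with prescribed splitting (see [19]), it has an infinite unramified, totally real tower in which $5$ splits completely. Adjoin $i$ to its layers.

**(F2)** Let $\Gamma\subset\mathbb C\times\mathbb C^{n-1}$ be a lattice whose first projection is injective and whose second projection is dense. For a polydisc $P$ and a continuous function $g$ on $P$,
$$
t^{-2}\sum_{(z_1,z')\in\Gamma\cap([0,t]^2\times P)}g(z')\longrightarrow\frac1{\operatorname{covol}\Gamma}\int_Pg\qquad(t\to\infty).
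$$
This is the uniform distribution theorem for model sets [20, Chapter 7].

*Step 1: Many frequencies on one circle.* This step is the pigeonhole argument of [16, 17]. Every ideal class of $\mathbb K$ contains an ideal of norm at most $D^{1/2}$. The class number is therefore at most $D\zeta(2)^{2n}\le(3A)^n$.

Fix an integer $m\ge144A^{3/2}$ and put $q=5^{2m}$. Write $(5)=\prod_{i\le n}\mathfrak p_i\overline{\mathfrak p}_i$, and consider the ideals
$$
\mathfrak a=\prod_i\mathfrak p_i^{a_i}\overline{\mathfrak p}_i^{\,m-a_i},\qquad0\le a_i\le m.
$$
At least $(m/(3A))^n$ of them lie in the class of one of them, say $\mathfrak a_0$. For each of these, write $\mathfrak a\mathfrak a_0^{-1}=(b)$ and set $u=qb/\bar b$.

Since $(u)=\mathfrak a^2\overline{\mathfrak a}_0^{\,2}$, these elements are distinct algebraic integers. They have modulus $q$ in every embedding, because $\mathbb K$ is a CM field. Call this set $U$.

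*Step 2: The nodes.* Choose one embedding $\sigma_j$ from each conjugate pair, and let $\Lambda=\sigma(\mathcal O_{\mathbb K})\subset\mathbb C^n$. Its covolume is $2^{-n}D^{1/2}$. Its dual lattice is $\Gamma=2\,\overline{\sigma(\mathfrak d^{-1})}$, where $\mathfrak d$ is the different. Every nonzero $z\in\Gamma$ therefore satisfies
$$
\prod_j|z_j|^2\ge4^n/D.
\tag{C.1}
$$
In particular, the first projection of $\Gamma$ is injective. The second is dense, because no nonzero vector of $\Lambda$ has first coordinate zero.

Let $w=1/(8q)$, let $P=\{|z_j|\le w,\ 2\le j\le n\}$, and put
$$
X=\{z_1:(z_1,z')\in\Gamma,\ z'\in P\}.
$$
By (C.1), the points of $X$ are at least $\Delta_0=2w^{1-n}D^{-1/2}$ apart. By (F2), $X$ has density $\varrho=(\pi w^2)^{n-1}2^{-n}D^{1/2}$. Hence $\varrho\Delta_0^2\ge A^{-n/2}$.

*Step 3: The peaks.* Let $r$ be the number of points in $X\cap[0,t]^2$, and set
$$
S(\xi)=r^{-1/2}\sum_{\tau\in X\cap[0,t]^2}e^{2\pi i\langle\xi,\tau\rangle}.
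$$
For $u\in U$ and $z\in\Gamma$, duality gives
$$
e^{2\pi i\langle\sigma_1u,z_1\rangle}=\prod_{j\ge2}e^{-2\pi i\langle\sigma_ju,z_j\rangle}.
$$
On the disc $|z_j|\le w$, each factor has argument at most $\pi/4$ in modulus. Its mean is thus real and at least $1/2$.

For large $t$, (F2) gives $r\ge\varrho t^2/2$ and $|S(\sigma_1u)|\ge2^{-n}\sqrt r$ for all $u\in U$. Also $|\nabla S|\le9t\sqrt r$. Therefore $|S|\ge2^{-n-1}\sqrt r$ on the disc of radius $2^{-n}/(18t)$ about each $\sigma_1u$.

Each disc contributes $\gtrsim16^{-n}\varrho$ to $\int|S|^2$. For large $t$, these discs are disjoint and lie in $\{\,||\xi|-q|\le h/\Delta_0\}$.

*Step 4: Rescaling.* Divide the nodes by $\Delta_0$ and multiply the frequencies by $\Delta_0$. The nodes become $1$-separated, and the annulus has half-width $h$ and radius
$$
R=q\Delta_0=\tfrac14(8q)^nD^{-1/2}.
$$
This radius does not depend on $h$, tends to infinity with $n$, and is at most $(8q)^n$. The integral of the rescaled $|S|^2$ over the annulus is
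$$
\gtrsim|U|\,16^{-n}\varrho\Delta_0^2\ge\Big(\frac m{48A^{3/2}}\Big)^n\ge3^n.
$$
For large $n$, the integral exceeds $2^n\ge R^c$, where $c=\log2/\log(8q)$.

Finally, keep the nodes fixed and let $T\to\infty$. The periodic separation is eventually at least one. For the constant unit vector $x$, the Riemann sum $T^{-2}\|\Phi x\|_2^2$ converges to the integral above. Every diagonal entry of $T^{-2}\Phi^*\Phi$ converges to $4\pi Rh<13Rh$. Both eigenvalue bounds follow. ∎
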